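# Neural Networks, Complex Thresholds and Total Positivity

Claude

*Autonomous unpublished manuscript*

The activation functions whose σ-realizations interpolate and approximate as rational functions do are classified. They are exactly those with two-sided Laplace transform $1/(e^{-ihs}E(s)+e^{ihs}E^*(s))$, where $h$ is the half-width of the natural strip of σ and $E$ is an entire function of Pólya class. This is a counterpart, for complex translates, of Schoenberg's theorem on totally positive functions. For these activation functions, $2n$ samples determine a realization of dimension $n$, and uniform approximation has no spurious local minima. For all others, spurious local minima occur even with noiseless data. Among sigmoids with a pole on the edge of the strip, only the standard sigmoid belongs to the class.

## 1 Introduction

A scalar network with one hidden layer and unit input weights computes a function

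$$\phi(x)=\sum_{i=1}^n c_i\,\sigma(x-a_i),\qquad x\in\mathbb R. \tag{1.1}$$

Helmke and Williamson [8] enlarged this class, without changing its dimension, to the *σ-realizations*

$$\phi(x)=c\,\sigma(xI+A)\,b, \tag{1.2}$$

where $A$ is a real $n\times n$ matrix. In (1.2) thresholds may merge, and may leave the real axis in conjugate pairs.

For the standard sigmoid $\sigma(x)=(1+e^{-x})^{-1}$, the substitution $t=e^x$ turns (1.2) into a rational function [16]; see also [9]. Classical theory then shows that $2n$ samples determine φ, and that a locally best uniform approximation is globally best. One aim of [8] was to prepare an approximation theory for other activation functions. The uniqueness theorem proved there requires agreement on a whole interval. Partial realization from finitely many data, and the effect of the parametrization on learning, were left open.

Both questions turn on whether a nonzero realization of dimension $n$ has at most $n-1$ real zeros. For real thresholds this is a question of total positivity, answered by Schoenberg [15]. Real thresholds do not give a satisfactory approximation theory, however: even for totally positive kernels there can be several isolated best approximations [3]. Complex thresholds remove the boundary on which such solutions sit, but they may destroy the bound on zeros.

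### 1.1 What this paper is about

We determine when the bound survives. The main result is theorem 5.1. If the thresholds range over the full strip $|\Im z|<h$ available to σ, then the bound holds for every $n$ if and only if

$$\boxed{\int_{\mathbb R}e^{-sx}\sigma(x)\,dx=\frac1{\Psi(s)},\qquad \Psi(s)=e^{-ihs}E(s)+e^{ihs}\overline{E(\bar s)},} \tag{1.3}$$

where $E$ is a limit of polynomials without zeros in the upper half plane. Putting $h=0$ in (1.3) gives Schoenberg's condition. Equivalently, Ψ satisfies Schoenberg's condition and its zeros carry a positive quadrature formula for functions of exponential type less than $2h$. For the standard sigmoid this is the trapezoidal rule on the integers.

Section 3 proves sufficiency by a degree argument. Section 4 proves necessity, which is the harder direction. Section 6 shows that the same condition is equivalent to the absence of spurious local minima.

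## 2 Realizations Relative to a Strip

Write $F^*(z)=\overline{F(\bar z)}$, and call $F$ *real* if $F=F^*$. Let $D=d/dz$ and $S_h=\{z:|\Im z|<h\}$, where $0<h\le\infty$. "Type" always means exponential type. Fix a real analytic function $\sigma\not\equiv0$ and a real number α.

**Definition 2.1** *The strip $S_h$ is* admissible *if σ is holomorphic there and $e^{-\alpha z}\sigma(z)\to0$ as $\Re z\to\pm\infty$, uniformly on each substrip $|\Im z|\le y<h$. The largest admissible strip is the* natural strip.

We assume throughout that an admissible strip $S$ exists. For the standard sigmoid one may take $\alpha=1/2$, and the natural strip is $S_\pi$.

Let $\mathcal P_n\subset\mathbb R^{2n}$ be the open set of pairs $(p,q)$ of real polynomials, where $q$ is monic of degree $n$ with all roots in $S$ and $\deg p<n$. If $c(\xi I-A)^{-1}b=p(\xi)/q(\xi)$, then (1.2) equals

$$\phi_{p/q}(x)=\sum_{q(z)=0}\operatorname*{res}_{\xi=z}\ \sigma(x+\xi)\frac{p(\xi)}{q(\xi)}. \tag{2.1}$$

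For fixed $q$ these functions form a linear space $V_q$.

**Definition 2.2** *The function σ is* Haar generating *on $S$ if, for every $n$ and every $(p,q)\in\mathcal P_n$ with $p\ne0$, the function $\phi_{p/q}$ has at most $n-1$ distinct real zeros.*

This is the determinant condition mentioned after definition 4.1 of [8], imposed on every $V_q$. It says that realizations of dimensions $n_1$ and $n_2$ which agree at $n_1+n_2$ points have the same transfer function. We ask:

**Q1** Which σ are Haar generating on their natural strip?

**Q2** Which σ are Haar generating on some strip?

**Q3** When is training over $\mathcal P_n$ free of spurious local minima?

Replacing σ by $e^{-\alpha z}\sigma$ multiplies every $V_q$ by $e^{-\alpha x}$ and translates the variable $s$ in (1.3). In arguments about zeros and transforms we therefore take $\alpha=0$.

**Lemma 2.3** *If $p\neq0$ then $\phi_{p/q}\not\equiv0$.*

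**Proof** The distributional Fourier transform of $\phi_{p/q}$ is $\hat\sigma$ times a nonzero entire function. If it vanishes, then $\hat\sigma$ has discrete support. Convolve σ with a Schwartz function whose transform isolates one point of that support. The result is a nonzero polynomial times a character, and it tends to zero at infinity. This is impossible. ∎

By a *network with $n$ nodes* we mean $F(z)=\sum_{i=1}^na_i\sigma(z+x_i)$, with $a_i,x_i$ real.

**Lemma 2.4** *σ is Haar generating on $S$ if and only if, for every $n$, each nonzero network with $n$ nodes has at most $n-1$ zeros in $S$, counted with multiplicity.*

**Proof** For $X=(x_1<\dots<x_n)$ put

$$\Delta(X,q)=\det\big(\phi_{\xi^{j-1}/q}(x_i)\big)_{i,j=1}^n. \tag{2.2}$$

Considering columns shows that σ is Haar generating exactly when no such determinant vanishes. Considering rows shows that $\Delta(X,q)=0$ exactly when $q$ divides a nonzero network with nodes $X$.

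A network with $n$ nodes and at least $n$ zeros is divisible by a real $q$ of degree $n$ or $n+1$. In the second case, add a node with coefficient zero. ∎

By Hurwitz's theorem, the bound passes to nonzero locally uniform limits of networks with $n$ nodes. These include $v(D)\sigma$ for every real polynomial $v\ne0$ of degree less than $n$.

### 2.1 Entire functions

The *Pólya class* consists of the nonzero locally uniform limits of polynomials without zeros in the open upper half plane. These are exactly the functions

$$E(s)=Cs^ke^{-\gamma s^2+\beta s}\prod_\zeta(1-s/\zeta)\,e^{s\Re(1/\zeta)}, \tag{2.3}$$

with $C\ne0$, $\gamma\ge0$, $\Im\beta\le0$, $\Im\zeta\le0$ and $\sum(1+|\Im\zeta|)|\zeta|^{-2}<\infty$; see [5, ch. 1] and [11, ch. VIII]. Its real members form the *Laguerre–Pólya class*.

We use the following two results, together with the Paley–Wiener, Bernstein and Phragmén–Lindelöf theorems [2].

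1. (Schoenberg [15]) Let $\sigma>0$ be continuous and integrable, with $\det(\sigma(x_i-y_j))\ge0$ for all increasing tuples. Then, in a strip about the imaginary axis, its two-sided Laplace transform equals $1/\Psi$ with Ψ in the Laguerre–Pólya class.
2. (Akhiezer; see [2, §7.5]) An entire function of type at most $2\tau$ which is nonnegative and integrable on ℝ equals $ff^*$, with $f$ of type at most τ.

## 3 Existence of Haar Generating Functions

**Theorem 3.1** *Let $0<h<\infty$, let $E$ be of Pólya class, and let $\Psi=e^{-ihs}E+e^{ihs}E^*$, with $\Psi(\alpha)\ne0$. Then $S_h$ is admissible for*

$$\sigma(z)=\frac1{2\pi i}\int_{\Re s=\alpha}\frac{e^{sz}}{\Psi(s)}\,ds, \tag{3.1}$$

*and σ is Haar generating on $S_h$.*

**Proof**

*(Reduction)* By (2.3), $|E^*|\le|E|$ in the upper half plane, and $|E(i\omega)|\ge|E(0)|>0$ for $\omega\ge0$. Thus Ψ has only real zeros, and

$$|\Psi(i\omega)|\ge2|E(0)|\sinh h|\omega|. \tag{3.2}$$

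Admissibility follows from the Riemann–Lebesgue lemma.

Approximate $E$ by polynomials with all zeros in the open lower half plane, and insert a factor $e^{\varepsilon s^2}$ in (3.1), with $\varepsilon\downarrow0$. By (3.2) and dominated convergence, the resulting functions tend to σ locally uniformly in $S_h$. By lemma 2.4 and Hurwitz's theorem, it suffices to take $E$ to be such a polynomial and to show that

$$F(z)=\frac1{2\pi i}\int_{\Re s=0}e^{sz}\,\frac{a(s)e^{\varepsilon s^2}}{\Psi(s)}\,ds,\qquad a(s)=\sum_{k=1}^na_ke^{sx_k}\not\equiv0, \tag{3.3}$$

has at most $n-1$ zeros in $S_h$.

*(Shears)* Given an entire function $W$, write $e^{-i\theta}W=u+iv$ with $u,v$ real entire. A *shear* of length $\ell\ge0$ replaces $W$ by

$$e^{i\theta}\big(u+i(v+\ell su)\big).$$

We claim that finitely many shears turn $e^{ihs}$ into a function $W$ with $\Psi=\Re(\kappa W)$ on ℝ, for a constant $\kappa\ne0$.

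Initially $\Psi=\Re(QW)$, where $W=e^{ihs}$ and $Q=2E^*$ has all its zeros in the open upper half plane. If $\deg Q\geq1$, choose θ so that $e^{i\theta}Q=Q_1+iQ_2$, with $Q_1,Q_2$ real and $\deg Q_2<\deg Q_1$. These polynomials are coprime. Since $|Q|<|Q^*|$ in the upper half plane, $-Q_1/Q_2$ maps that half plane into itself. Hence

$$-Q_1/Q_2=\ell s-Q_3/Q_2,\qquad \ell>0,\quad \deg Q_3\le\deg Q_2,$$

where $-Q_3/Q_2$ has the same mapping property or is a real constant. So $Q_3+iQ_2$ has lower degree than $Q$, and again has all its zeros in the open upper half plane. The identity

$$Q_1u-Q_2v=Q_3u-Q_2(v+\ell su)$$

proves the claim by induction.

Define a path $W_t$, $0\le t\le T$, by taking $W_t=e^{its}$ for $t\le h$ and then performing these shears at unit speed. For real $s$ we have $W_t(s)\neq0$. Let $\vartheta(s)$ be the increment of $\arg W_t(s)$ over $[0,T]$. It is a continuous branch of $\arg W_T(s)$.

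The Wronskian $uv'-u'v$ equals $h$ at $t=h$, and each shear adds $\ell u^2$ to it. Thus $\vartheta'>0$. The zeros of Ψ are therefore simple, and the values of ϑ at two of them differ by at least π.

*(Counting)* Let $w(x,t)$ be the integral (3.3) at $z=x$ with the extra factor $W_t(s)$, and put $w(x,-t)=\overline{w(x,t)}$. For $|t|\le h$ we have $w(x,t)=F(x+it)$. During a shear beginning at $t_0$,

$$e^{-i\theta}w(x,t)=U(x)+i\big(V(x)+(t-t_0)U'(x)\big)$$

with $U,V$ real, so the Jacobian is $U'(x)^2$. Thus $w$ is a piecewise smooth map with nonnegative Jacobian. We estimate its winding number around $[-L,L]\times[-T,T]$ for large $L$.

The zeros of Ψ are unbounded in both directions, while $a$ has finitely many real zeros. Let $\lambda^-<0<\lambda^+$ be the poles of $a/\Psi$ nearest to $0$ on either side. Moving the line of integration gives

$$w(x,t)=C_\mp e^{\lambda^\mp x}\big(W_t(\lambda^\mp)+o(1)\big)\qquad(x\to\pm\infty),$$

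uniformly in $t\in[0,T]$, with $C_\mp\ne0$. The upper halves of the two vertical sides therefore contribute

$$\vartheta(\lambda^-)-\vartheta(\lambda^+)+o(1)\le-\pi+o(1)$$

to the argument.

On the top side, the factor Ψ cancels in $\Re(\kappa w)$. What remains is a nonzero combination of $n$ Gaussians of equal variance, which has at most $n-1$ real zeros counted with multiplicity.

Choose a small real δ which is not a value of $w$ on the top side. This is possible because $\Im w(\cdot,T)$ is analytic and not identically zero. Along that side, $w-\delta$ meets a fixed line through the origin at most $n-1$ times. Its argument changes there by at most $n\pi$.

By reflection, the winding number about δ is at most $n-1$. Since the Jacobian is nonnegative, a generic value near δ has at most $n-1$ preimages. If $F$ had $n$ zeros in $S_h$, then for large $L$ every sufficiently small generic value would have at least $n$ preimages. ∎

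The next lemma expresses (1.3) in terms of the zeros of Ψ.

**Lemma 3.2** *Let Ψ be in the Laguerre–Pólya class, with zero set Λ, and let $0<h<\infty$. Each of the following conditions implies the next.*

*(a) $\int G\ge0$ for every real integrable entire $G$ of type less than $2h$ which is positive on Λ and outside a bounded interval.*

*(b) There are weights $w_\lambda\ge0$, with $\sum w_\lambda/(1+\lambda^2)<\infty$, such that*

$$\int_{\mathbb R}G(x)\,dx=\sum_{\lambda\in\Lambda}w_\lambda G(\lambda) \tag{3.4}$$

*for every entire $G$ of type less than $2h$ with $G(x)=o(x^{-2})$ on ℝ.*

*(c) $\Psi=e^{-ihs}E+e^{ihs}E^*$ for some $E$ of Pólya class.*

**Proof**

*(a)⇒(b)* The function

$$m(x)=(x-\sin x)/x^3 \tag{3.5}$$

has type 1, is positive on ℝ, and is comparable to $(1+|x|)^{-2}$. Let $G$ be real and as in (b). Applying (a) to $t\,m(hx)-G(x)$, for suitable $t>0$, gives

$$\int G\le\Big(\int m(hx)\,dx\Big)\ \sup_{\lambda\in\Lambda}\Big(\frac{G(\lambda)}{m(h\lambda)}\Big)_+.$$

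By the Hahn–Banach theorem, the functional $(G(\lambda)/m(h\lambda))_\lambda\mapsto\int G$ extends to $c_0(\Lambda)$ under the same sublinear bound. The extension is a nonnegative element of $\ell^1(\Lambda)$, which gives (b).

*(b)⇒(c)* Put

$$M(z)=\sum w_\lambda\Big(\frac1{\lambda-z}-\frac\lambda{1+\lambda^2}\Big).$$

Fix $0<\tau<2h$. Split the integral in

$$2(\lambda-iy)^{-3}=-i\int_0^\infty t^2e^{-ty-it\lambda}\,dt$$

by a smooth cutoff which equals 1 on $[0,\tau]$ and is supported in $[0,2h)$. As a function of λ, the first part has type less than $2h$, is $O(|\lambda|^{-3})$, and has integral zero. The second part is $O(y^2e^{-\tau y}/(1+\lambda^2))$ for $y\geq1$. So (3.4) gives $M''(iy)=O(e^{-\tau y})$ for every $\tau<2h$.

Since $M'(iy)\to0$, it follows that $M(iy)=M_0+O(e^{-\tau y})$. Here $\Im M_0>0$, because $y\,\Im M(iy)$ is positive and increasing. Replace $M$ by $(M-\Re M_0)/\Im M_0$.

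The function $\Theta=(1+iM)/(1-iM)$ is now bounded by 1 in the upper half plane, and is $O(e^{-\tau y})$ on the imaginary axis. The Phragmén–Lindelöf theorem, applied in the two quadrants and then in the half plane, gives $|\Theta(s)|\le e^{-2h\Im s}$.

Let $\mathcal E=\frac12\Psi\cdot(1-iM)$. Approximate $M$ by its partial sums, and Ψ by real-rooted polynomials vanishing at the poles of those sums. This shows that $\mathcal E$ is of Pólya class. Moreover,

$$\mathcal E+\mathcal E^*=\Psi,\qquad \mathcal E^*/\mathcal E=\Theta.$$

In the notation of (2.3) for $\mathcal E$, the quotient is $e^{-2i(\Im\beta)s}$ times a Blaschke product. Hence $\Im\beta\le-h$, and $E=e^{ihs}\mathcal E$ is of Pólya class. ∎

## 4 Necessary Conditions

In this section σ is Haar generating on an admissible strip $S=S_h$. It has no zeros in $S$, so we may assume that $\sigma>0$ on ℝ.

**Lemma 4.1** *The Laplace transform of σ is $1/\Psi$, with Ψ in the Laguerre–Pólya class. Formula (3.1) holds throughout $S$, and its line of integration may be moved by collecting residues. The zeros of Ψ are unbounded in both directions.*

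**Proof** The determinants $\det(\sigma(x_i-y_j))$ do not vanish on the connected set of increasing tuples. They are positive when the points $x_i=y_i$ are widely separated, so they are always positive. In particular σ is log-concave. Since it tends to zero, it decays exponentially, and Schoenberg's theorem applies.

Let $v\ne0$ be a real polynomial of degree $k$, and put $\tau=v(D)\sigma$. Then τ has at most $k$ zeros in $S$. For $0<|y|<h$, the function $\Re\tau(x+iy)$ is a nonzero element of $V_q$ with $q=(\xi^2+y^2)^{k+1}$. It therefore has at most $2k+1$ real zeros.

Consequently $\arg\tau$ is bounded on both ends of every closed substrip. The gradient estimate for harmonic functions shows that $\tau'/\tau$ is bounded there too. Thus

$$|\tau(x)|\ge e^{-C|x|}\qquad\text{for large real }|x|. \tag{4.1}$$

For $v=1$ the same argument gives $|\sigma(x+iy)|\le C\sigma(x)$ on closed substrips. Hence $1/\Psi(i\omega)=O(e^{-y|\omega|})$ for every $y<h$. By (2.3), $\Re(\Psi'/\Psi)(t+i\omega)=o(|\omega|)$, uniformly for bounded $t$. The same decay therefore holds in every vertical strip, which justifies the assertions about (3.1).

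Suppose that Ψ had only finitely many positive zeros, and let $v$ have those zeros. Moving the line to the right would give $\tau(x)=O(e^{tx})$ as $x\to-\infty$, for every $t>0$. This contradicts (4.1). Negative zeros are treated in the same way. ∎

List the zeros Λ of Ψ in nondecreasing order, with multiplicity. A *block* $B$ is a finite run of consecutive terms. Put $P_B(s)=\prod_{\lambda\in B}(s-\lambda)$.

**Lemma 4.2** *A nonzero real solution of $P_B(D)F=0$ has at most $|B|-1$ zeros in $S$. In particular $h<\infty$, and consecutive points of Λ are at most $\pi/h$ apart.*

**Proof** Let $t>0$ with $t\notin\Lambda$, and let $B_+=\Lambda\cap(0,t)$. Moving the line in (3.1) gives $\sigma=\sigma_t+O(e^{t\Re z})$, and likewise for derivatives. The residue sum $\sigma_t$ is a cyclic vector for $D$ on $\ker P_{B_+}(D)$.

Given a real $F_+$ in this kernel, solve $v_L(D)\sigma_t=F_+(\cdot+L)$ with $\deg v_L<|B_+|$. The coefficients of $v_L$ are $o(e^{tL})$. Therefore $v_L(D)\sigma(z-L)\to F_+(z)$ locally uniformly in $S$ as $L\to\infty$.

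The same construction applies on the negative side. Thus, for $B=\Lambda\cap(-t',t)$, every real solution is a limit of networks with $|B|$ nodes. This proves the bound for such blocks.

The bound survives deletion of the last term λ of a block $B$. Indeed, suppose that a solution $F$ for the shorter block had $|B|-1$ zeros, and let μ be the multiplicity of λ in $B$. Add to $F$ a small multiple of $z^{\mu-1}e^{\lambda z}$, with sign opposite to that of $F$ near $+\infty$. This keeps $|B|-1$ zeros near the old ones and creates another far to the right, a contradiction. The first term can be deleted similarly, so the bound holds for all blocks.

Finally, for consecutive $\lambda<\lambda'$, the function $e^{\lambda z}+e^{\lambda'z}$ vanishes at $\pm i\pi/(\lambda'-\lambda)$. These two points must lie outside $S$. ∎

**Lemma 4.3** *Let $|B|$ be even. If $K$ is entire of type at most $2h$ and nonnegative on ℝ, and $P_BK$ is integrable, then*

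$$\int_{\mathbb R}P_BK\ge0. \tag{4.2}$$

**Proof** Let $|B|=2k$. By the Akhiezer and Paley–Wiener theorems, $K=|\hat\psi|^2$ with ψ in the Sobolev space $H_0^k(-h,h)$. So (4.2) says that the operator $P_B(-i\,d/dt)$, with Dirichlet conditions, is nonnegative on $(-h,h)$.

Its lowest eigenvalue on $(-y,y)$ is continuous in $y$, and is positive for small $y$. If (4.2) failed, this eigenvalue would vanish for some $y<h$. The eigenfunction would be $F(it)$, where $P_B(D)F=0$ and $F$ has zeros of order at least $k$ at $\pm iy$. One of $F+F^*$ and $i(F-F^*)$ would then contradict lemma 4.2. ∎

### 4.1 The natural strip

A block polynomial is negative only in alternate gaps of Λ, whereas lemma 3.2(a) allows negativity in any finite set of gaps. We use the maximality of the strip to pass from one to the other.

Assume now that $S$ is the natural strip, and rescale so that $h=\pi$. For each $k\ge1$, select one point of Λ in $(k-1,k]$ and one in $[-k,-k+1)$. Let $\Lambda'$ consist of the remaining terms, and put

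$$N(R)=\sum_{\lambda\in\Lambda'}\log(1+R^2/\lambda^2).$$

By (2.3),

$$|\Psi(iR)|\ge|\Psi(0)|\,e^{N(R)/2}\,\frac{\sinh\pi R}{\pi R}.$$

If $\liminf N(R)/R$ were positive, (3.1) would give a wider admissible strip. Since $N$ is nondecreasing, we can therefore choose even integers $R\to\infty$, and multiples $r=r(R)$ of 12, with

$$r\to\infty,\qquad r/R\to0,\qquad N(R)/r\to0. \tag{4.3}$$

Below, $R$ is a large member of this sequence. Constants $C$ may change from line to line but do not depend on $R$.

Let $B_0$ be the block $\Lambda\cap[-R,R]$, extended by one term if necessary so that $|B_0|$ is odd. Define

$$\Phi(z)=\prod_{\lambda\in B_0}\Big(1-\frac z\lambda\Big)\prod_{j>R/2}\Big(1-\frac{z^2}{4j^2}\Big)^2 .$$

This function has type π, and on ℝ it is $\pm P_{B_0}$ times a nonnegative function.

**Lemma 4.4** *For all $z$, and uniformly for $x$ in a compact subset of $\mathbb R\setminus\Lambda$,*

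$$|\Phi(z)|\le C^re^{\pi|\Im z|}(1+|z|/r)^{r/12}, \tag{4.4}$$

$$|\Phi(x+iy)|\ge C^{-r}e^{\pi|y|}(1+|y|)^{-C}. \tag{4.5}$$

**Proof** Write $\Phi=\Phi_0\Pi$, where $\Phi_0$ contains the factors from the selected points in $[-R,R]$ and the infinite product. The signed zero counting function of $\Phi_0$ is $t+O(1)$, uniformly in $R$. A fixed neighbourhood of $0$ contains no zeros.

Let $|\Im z|\ge1$. Outside that neighbourhood, $t\mapsto\log|1-z/t|$ has at most one critical point and is $O(\log(2+|z|))$. Its total variation has the same bound. Its principal value integral over ℝ is $\pi|\Im z|$. Integration by parts therefore gives

$$\log|\Phi_0(z)|=\pi|\Im z|+O(\log(2+|z|)).$$

For $|y|\le1$, use $|\Phi_0(x)|\le|\Phi_0(x+iy)|\le|\Phi_0(x+i)|$. On the given compact set the two outer quantities are uniformly comparable, by the product formula.

The polynomial Π has degree $d\le1+N(R)/\log2=o(r)$, and

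$$|\Pi(z)|\le e^{N(R)/2}(1+|z|/R)^d.$$

On the lines in (4.5), each factor of Π is bounded below in modulus by a positive constant. Both estimates follow. ∎

**Lemma 4.5** *Let $g=g_R$ be real entire of type at most π, with $|g(x)|\le C^r(1+|x|/r)^{-r/3}$ on ℝ. Then $\int\Phi g\to0$.*

**Proof** With $m$ as in (3.5) and $C_1$ large, the function $C_1^r\,m(x/r)^{r/6}$ dominates $|g|$ and satisfies the same hypotheses. We may therefore assume that $g\ge0$. Then $\Phi g=\pm P_{B_0}K$, where $K\ge0$ has type at most $2\pi$.

Let $\lambda_-<-R$ and $\lambda_+>R$ be the terms adjacent to $B_0$, and let $k=r/6+1$. Since $k$ is odd, $1-t^k$ is $1-t$ times a positive polynomial. Lemma 4.3, applied to the two blocks obtained by adjoining $\lambda_-$ or $\lambda_+$, gives

$$\int P_{B_0}K\,\big(1-(x/\lambda_-)^k\big)\ \ge\ 0\ \ge\ \int P_{B_0}K\,\big(1-(x/\lambda_+)^k\big).$$

These integrals converge by (4.4). Consequently

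$$\Big|\int\Phi g\Big|\le\int|\Phi g|\,|x/R|^k\,dx\le C^r(r/R)^k\int(1+|x|/r)^{1-r/12}\,dx,$$

which tends to zero by (4.3). ∎

**Theorem 4.6** *If σ is Haar generating on its natural strip, then Λ satisfies condition (a) of lemma 3.2.*

**Proof** Fix $G$ as in that condition. We shall write it as a sum of integrands of the form (4.2) and a term covered by lemma 4.5.

Factor $G=vff^*$, where the real polynomial $v$ carries the real zeros of $G$, and

$$|f(z)|\le Ce^{(\pi-\eta)|\Im z|}$$

for some $\eta>0$. Cover Λ by disjoint closed intervals $I_1<\dots<I_l$, with $l\ge2$, on which $G>0$ and whose endpoints are not in Λ. The first and last intervals are unbounded. Put $\Sigma_j=\{z:\Re z\in I_j\}$. For large $R$, all zeros of Φ lie in the interiors of these sets.

For $j<l$, choose a block $B_j$ of $r$ terms in $[r,2r]$. For $j=l$, choose one in $[-2r,-r]$. Put

$$u_j=r^{-r}P_{B_j},\qquad A_j=\Phi/u_j,\qquad f_j=f\sqrt{v/u_j}.$$

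Then $A_j$ is entire. The function $f_j$ is holomorphic near $\Sigma_j$, with the square root chosen positive on $I_j$, and $G=u_jf_jf_j^*$ there.

On $\Sigma_j$, and also on the line $\Im z=r$, the modulus of $u_j$ is within a factor $C^r$ of $(1+|z|/r)^r$. Since $|A_j(x)|\le|A_j(x+ir)|$, we obtain

$$|f_j(x)|\le C^r(1+|x|/r)^{-r/2}\quad(x\in I_j),\qquad |A_j(x)|\le C^r(1+|x|/r)^{-11r/12}\quad(x\in\mathbb R). \tag{4.6}$$

In fixed thin strips about the boundary lines of $\Sigma_j$, estimate (4.5) gives

$$|f_j/A_j|\le C^r(1+|y|)^C(1+|y|/r)^{r/2}e^{-\eta|y|}\le C^re^{-\eta|y|/2},\qquad y=\Im z.$$

Hence the Cauchy integral

$$J_j(s)=\frac1{2\pi i}\int_{\partial\Sigma_j}\frac{f_j(z)}{A_j(z)}\,\frac{dz}{z-s}$$

is bounded by $C^r$ on both sides of the boundary. For $s$ near a boundary line, this is seen by moving that line slightly away from $s$. The inside value of $J_j$ exceeds the outside value by $f_j/A_j$. Therefore

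$$H_j=\begin{cases}f_j-A_jJ_j&\text{in }\Sigma_j,\\ -A_jJ_j&\text{outside }\Sigma_j\end{cases}$$

is entire, of type at most π.

Define $g$ by

$$G=\sum_{j=1}^lu_jH_jH_j^*+\Phi g. \tag{4.7}$$

Expanding gives

$$g+\sum_iA_iJ_iJ_i^*=\begin{cases}f_jJ_j^*+f_j^*J_j&\text{in }\Sigma_j,\\ G/\Phi&\text{outside all the }\Sigma_j.\end{cases}$$

The first case shows that $g$ has no poles at the zeros of Φ. Thus $g$ is real entire. By (4.5) and (4.6), it has type at most π and satisfies $|g(x)|\le C^r(1+|x|/r)^{-r/2}$ on ℝ.

Each $u_jH_jH_j^*$ is integrable, by (4.4), (4.6) and the integrability of $G$. Its integral is nonnegative by lemma 4.3. Integrating (4.7) and applying lemma 4.5 gives $\int G\ge o(1)$. Since $G$ does not depend on $R$, we have $\int G\ge0$. ∎

## 5 Main Result

Sections 3 and 4 together answer Q1.

**Theorem 5.1 (Classification)** *Let $S_h$ be the natural strip of σ. The following are equivalent.*

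1. *σ is Haar generating on $S_h$.*
2. *For every $n$, each nonzero network with $n$ nodes has at most $n-1$ zeros in $S_h$.*
3. *$h<\infty$, and σ is given by (3.1) for a Laguerre–Pólya function Ψ, with $\Psi(\alpha)\ne0$, whose zeros carry a positive quadrature formula (3.4).*
4. *$h<\infty$, and σ is given by (3.1) with*
$$\Psi(s)=e^{-ihs}E(s)+e^{ihs}E^*(s),\qquad\Psi(\alpha)\ne0,$$
*for some $E$ of Pólya class.*

**Proof** Statements 1 and 2 are equivalent by lemma 2.4. Lemmas 4.1 and 4.2, theorem 4.6 and lemma 3.2 show that 1 implies 3. Lemma 3.2 shows that 3 implies 4, and theorem 3.1 shows that 4 implies 1. ∎

The theorem explains the special position of the standard sigmoid.

**Corollary 5.2** *Suppose that σ continues to a pole on the boundary of its natural strip $S_h$. Then σ is Haar generating on $S_h$ if and only if, for real constants $C,\mu,x_0$,*

$$\sigma(x)=\frac{Ce^{\mu x}}{\cosh\big(\pi(x-x_0)/2h\big)}. \tag{5.1}$$

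*If σ also has distinct finite limits at $\pm\infty$, then (5.1) is the standard sigmoid, up to a constant factor and an affine change of variable.*

**Proof** Take $\alpha=0$, and let $E$ be as in theorem 5.1. By (2.3), either $E=Ce^{\beta s}$ with β real, or $|E(i\omega)|\ge c\,\omega$ for $\omega\ge1$ and some $c>0$.

In the second case Plancherel's theorem gives $\sup_{|y|<h}\|\sigma(\cdot+iy)\|_2<\infty$, which excludes a boundary pole. In the first case Ψ is a multiple of $e^{\beta s}\cos(hs-\theta)$, and these are the reciprocal transforms of the functions (5.1). Distinct finite limits force $\mu=\pm\pi/2h$. ∎

The next result answers Q2, and determines the permissible width up to a factor π.

**Corollary 5.3** *σ is Haar generating on some strip if and only if it is given by (3.1), for a Laguerre–Pólya function Ψ such that*

$$\rho=\sup\{|I|: I\subset\mathbb R\text{ is an interval free of zeros of }\Psi\}<\infty.$$

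*In that case it is Haar generating on $S_{1/\rho}$, and on no $S_h$ with $h>\pi/\rho$.*

**Proof** Necessity and the upper bound follow from lemmas 4.1 and 4.2.

Conversely, let $G$ be as in lemma 3.2(a), with $h=1/\rho$. Each component $I$ of $\{G<0\}$ has length at most ρ, and $G$ vanishes at its endpoints. Thus $\int_I|G|\le(\rho^2/8)\int_I|G''|$. Bernstein's inequality gives $\|G''\|_1\le4\rho^{-2}\|G\|_1$. Hence

$$\int_{\{G<0\}}|G|\le\tfrac12\|G\|_1,$$

and $\int G\ge0$. Now apply lemma 3.2 and theorem 3.1. ∎

**Examples of σ(·)**

1. The standard sigmoid, the softplus $\log(1+e^x)$ and the sigmoid $\arctan e^x$ are Haar generating on their natural strips. The pairs $(h,E)$ are $(\pi,\frac{i}{2\pi})$, $(\pi,\frac{is}{2\pi})$ and $(\frac\pi2,\frac s\pi)$ respectively.
2. Nonreal zeros of $E$ give further examples. For $E=s+i\kappa$ with $\kappa>0$, and small $\alpha>0$, one obtains a sigmoid with $\Psi=2(s\cos hs+\kappa\sin hs)$.
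3. For $(1+e^{-x})^{-\nu}$ with $\nu>0$, the transform is $\Gamma(s)\Gamma(\nu-s)/\Gamma(\nu)$. Statement 4 would require $|E(\alpha+i\omega)|\asymp\omega^{1-\nu}$, which is possible only for $\nu=1$. Corollary 5.3 applies for every ν.
4. The Gaussian, the Gaussian distribution function and the Gompertz sigmoid $\exp(-e^{-x})$ are Haar generating on no strip. In each case Ψ has a zero-free half line.

## 6 Local Minima

For a continuous target $f$ on a compact set $K\subset\mathbb R$, and a probability measure μ on $K$, consider the losses

$$L_\infty(p,q)=\max_K|f-\phi_{p/q}|,\qquad L_2(p,q)=\int|f-\phi_{p/q}|^2\,d\mu$$

on $\mathcal P_n$. The following theorem reduces Q3 to the classification above.

**Theorem 6.1** *Let $S$ be an admissible strip.*

1. *If σ is Haar generating on $S$, then every local minimizer of $L_\infty$ is global. If $K$ has at least $2n$ points, all minimizers represent the same function.*
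2. *If σ is Haar generating on $S$ and $f$ is realized by a point of $\mathcal P_n$, then every critical point of $L_2$ has loss zero.*
3. *If σ is not Haar generating on $S$, there are an $n$, a set $K$ of $2n+1$ points, and a target realized in $\mathcal P_n$, for which both losses have local minimizers with positive loss. Here μ is uniform on $K$.*

**Proof** Let $p_0/q_0$ be $p/q$ in lowest terms, and let $k=\deg q_0$. Variations of $p/q$ have the form

$$\frac{q_0\,\delta p-p_0\,\delta q}{q_0q}.$$

This linear map has kernel of dimension $n-k$. The differential of $(p,q)\mapsto\phi=\phi_{p/q}$ therefore has image $V_{q_0q}$, of dimension $n+k$. For any competitor $\tilde\phi=\phi_{\tilde p/\tilde q}$, the difference $\tilde\phi-\phi$ lies in $V_{q_0\tilde q}$, which has the same dimension.

*(1)* At a local minimizer, zero is a best approximation to $f-\phi$ from the Haar space $V_{q_0q}$. If the loss is positive, the error therefore equioscillates at $n+k+1$ points. If $\tilde\phi$ is at least as good, then $\tilde\phi-\phi$ alternates weakly at these points. It lies in a Haar space of dimension $n+k$, so it vanishes. If the loss is zero, uniqueness follows from definition 2.2.

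*(2)* At a critical point, $(f-\phi)\mu$ annihilates $V_{q_0q}$. A nonzero measure annihilating a Haar space of dimension $n+k$ has at least $n+k$ sign changes. But $f-\phi$ is zero or has at most $n+k-1$ zeros.

*(3)* We first show that some determinant $\Delta(\cdot,q)$ in (2.2) takes both signs. Suppose not, and normalize $\alpha=0$. None of these determinants vanishes identically, by lemma 2.3. The Gaussian kernel is strictly totally positive, so the composition formula [10] shows that every Gaussian convolution of σ is Haar generating. Let the variance tend to zero. By lemma 2.4 and Hurwitz's theorem, σ is Haar generating, a contradiction.

By continuity, we may take $q$ to have distinct roots. Let $n=\deg q$, and choose $x_0$ with $\sigma(x_0)\neq0$. Adjoin a sample point $t$ and a root $x_0-t$. As $t\to\infty$, the enlarged determinant $\det(\sigma(x_i+z_j))$ tends to $\sigma(x_0)$ times the old one, so both signs persist. After $n$ such steps we have polynomials $q_1,q_2$ of degree $n$, with $q_1q_2$ squarefree, for which $\Delta(\cdot,q_1q_2)$ takes both signs.

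Let $(q_1,q_2)$ vary in a small ball, and let $X$ vary over increasing $2n$-tuples. The zero set of $\Delta(X,q_1q_2)$ separates this domain. It therefore contains an analytic hypersurface $\mathcal M$, of dimension $4n-1$.

If $\Delta(X,q_1^2)$ vanishes on $\mathcal M$, then the projection of $\mathcal M$ to $(X,q_1)$ is nowhere a submersion. So $\mathcal M$ is tangent to all $q_2$ directions. If $\Delta(X,q_2^2)$ also vanishes on $\mathcal M$, then $\mathcal M$ contains an open piece of a fibre $X=\text{const}$. This contradicts the linear independence of the translates $\sigma(x_i+\cdot)$. After relabelling and shrinking $\mathcal M$, we may thus assume that $\Delta(X,q_1^2)\ne0$ on $\mathcal M$.

Consider the points at which $X$ consists of zeros of a nonzero element of $V_{q'}$, for a proper real divisor $q'$ of $q_1q_2$. There are $2n$ parameters for the polynomials and at most $2n-2$ for that element up to scale. Its zeros are discrete. These points therefore form a set of dimension at most $4n-2$, and we can choose a point of $\mathcal M$ outside it.

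We obtain distinct $\phi_1\in V_{q_1}$ and $\phi_2\in V_{q_2}$ which agree on $X$ and whose transfer functions have degree exactly $n$. Since $\Delta(X,q_1^2)\neq0$, evaluation on $X$ is injective on a small closed ball $\mathcal B\subset\mathcal P_n$ centred at the parameters of $\phi_1$.

Take $f=\phi_2$ and $K=X\cup\{x'\}$, where $x'$ is very close to $x_1$ and $\phi_1(x')\ne\phi_2(x')$. Each loss is positive throughout $\mathcal B$. On $\partial\mathcal B$ it is bounded below by a positive constant independent of $x'$, while at the centre it tends to zero as $x'\to x_1$. Its minimum over $\mathcal B$ is therefore interior and positive. ∎

## 7 Conclusions and Related work

On the natural strip, formula (1.3) characterizes both the uniqueness of partial σ-realizations and the absence of spurious local minima. The class is infinite dimensional and contains the softplus, but it excludes several familiar totally positive activation functions.

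The closest earlier result is Schoenberg's theorem [15], which concerns real translates and is used in lemma 4.1. Functions of the shape (1.3) also occur in work on operators that narrow the strip containing the zeros of an entire function. This goes back to de Bruijn [6] and was developed by Brändén and Chasse [4]. The problem there is to locate all the zeros, whereas here we count the zeros in a strip and prove a converse.

Several tools are borrowed. Proving a Haar property by counting complex zeros is familiar from Petrov [14]. The shears in theorem 3.1 are the elementary factors of a canonical system, and the passage from (3.4) to an inner function belongs to the theory of Krein and de Branges [5]. Positive quadratures are obtained from the Hahn–Banach theorem in [13]. The first part of theorem 6.1 follows the classical argument for varisolvent families [1, 3, 12], and the second has an analogue for linear systems [7].

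Three matters are not settled here. For strips narrower than the natural one, we have proved that (3.4) is sufficient but not that it is necessary. Since $\mathcal P_n$ is open, theorem 6.1 does not assert that minimizers exist or that descent stays away from the boundary. Finally, realizations with variable input weights, $c\,\sigma(xA_1+A_0)\,b$, are outside the scope of the classification.
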